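\documentclass[letterpaper,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rdmf}{R_{\mathrm{DMF}}}
\newcommand{\Rpdf}{R_{\mathrm{PDF}}}
\newcommand{\Rmf}{R_{\mathrm{MF}}}
\newcommand{\Rmeas}{R_{\mathrm{meas}}}
\newcommand{\tX}{\tilde X}

\begin{document}

\title{Decode-merge-forward for classical-quantum relay channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a classical-quantum relay channel, the Relay receives a quantum system but can transmit only classical symbols. We prove a single-letter inner bound for every such channel with finite input alphabets and finite-dimensional outputs. The Relay decodes part of the message and compresses its output into a classical register and a quantum register. It forwards the latter using only the entanglement that the channel itself creates. The bound contains the partial decode-forward bound of Savov, Wilde and Vu and the measure-forward bound of Pereg. On suitable channels it exceeds both by an arbitrarily large factor, even when they are applied to any fixed number of channel uses at a time.

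We also tighten the cutset bound and determine the capacity of two classes of channels whose outputs may be entangled. In both classes the Relay receives a classical label, together with a quantum system that reveals nothing further about the Source's input and that is purified at the Destination. The label is either a function of the Source's input or, when the Relay has an orthogonal link, recoverable from that input and the Destination's output.
\end{abstract}

\section{Introduction}

Consider a Source whose signal reaches both a Destination and a Relay. The Relay may be unable to read any part of the message and still hold exactly what the Destination is missing. If the two receive quantum systems, the missing information can reside in the entanglement between them. A Relay with a classical transmitter cannot hand over its system, and measuring the received symbols one at a time can destroy this information. What should it send?

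For classical channels, Cover and El Gamal introduced decode-forward, compress-forward, and a superposition of the two \cite{CEG79}. The superposition was later refined by backward decoding and by noisy network coding \cite{CMG07,RW11}. Partial decode-forward is optimal for semideterministic channels \cite{EGA82}. Forwarding a hash is optimal when the Relay has a separate link and its observation is a function of the Source's input and the Destination's output \cite{Kim08}.

Savov, Wilde and Vu began the study of relay channels with classical inputs and quantum outputs \cite{SWV12}. They proved the partial decode-forward bound and asked for a compress-forward strategy. Ding, Gharibyan, Hayden and Walter gave a finite-blocklength version of that bound, as well as a cutset bound \cite{DGHW20}. Pereg gave a compress-forward strategy, called measure-forward, in which the Relay measures each output and compresses the outcomes classically \cite{P25}. The same paper has an assist-forward strategy, which needs quantum inputs to be of use \cite[Remark~10]{P25}. Ilin and Pereg recently showed that compress-forward is optimal in two models where the Relay has classical knowledge of Pauli errors \cite{IP26}. To our knowledge, partial decode-forward and measure-forward are the best single-letter bounds available for general classical-quantum relay channels.

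In this paper we prove an inner bound in which the Relay's compressed description may itself be a quantum system. We call the strategy \emph{decode-merge-forward}. It uses the layered codebooks of \cite{CEG79,CMG07} and two quantum ideas from other settings. The first is Winter's measurement compression \cite{W04}. Hsieh and Watanabe observed, for source coding with a helper, that it outperforms measuring and then compressing \cite{HW15}. The second is the collective random measurement behind entanglement of assistance \cite{SVW05} and state merging \cite{HOW07}. The closest precedent is \cite{W05}, where Winter uses merging to send classical messages with a helper who holds the whole environment and has an unlimited classical link. Here the outputs may be mixed, and the Relay must pay for its communication over a noisy channel that it shares with the Source.

Section~\ref{sec:results} contains the statements, Section~\ref{sec:prelim} the tools, and Section~\ref{sec:proof} the proof of the inner bound. Section~\ref{sec:disc} lists limitations and open questions. The Appendix proves the converse, the capacity formulas, and the comparisons with earlier bounds.

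\section{Results}\label{sec:results}

Let $\cN$ be a relay channel that maps a Source input $x\in\mathcal X$ and a Relay input $x_1\in\mathcal X_1$ to a state $\rho^{B_1B}_{x,x_1}$. The Relay receives $B_1$ and the Destination receives $B$. All alphabets are finite and all quantum systems are finite-dimensional. We write $C=C(\cN)$ for the capacity. The main theorem of \cite{SWV12} states that $C$ is at least
\[
\Rpdf=\max_{p(u,x,x_1)}\min\{I(XX_1;B),\ I(U;B_1|X_1)+I(X;B|UX_1)\}.
\]

A \emph{strategy} consists of a distribution $p(v)p(x_1|v)p(u,x|v)$ and, for each value $t$ of
\[
T\equiv(V,U,X_1),
\]
a quantum instrument $\{\mathcal I_{z|t}\}_z$ on $B_1$ with classical outcome $Z$ and quantum output $Q$. For each $t$, let $\phi_t^{XB_1BE}$ be a purification of $\sum_xp(x|t)\proj{x}^X\otimes\rho^{B_1B}_{x,x_1}$, and define
\begin{equation}\label{eq:state}
\theta^{TZQXBE}=\sum_{t,z}p(t)\,\proj{t}^T\otimes\proj{z}^Z\otimes\mathcal I_{z|t}^{B_1\to Q}(\phi_t).
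\end{equation}
The register $X$ is classical in every marginal that omits $E$. Quantities that involve $B_1$ are evaluated before the instrument acts, and all others are evaluated on $\theta$. We write $[a]^+=\max\{a,0\}$.

\begin{theorem}[Decode-merge-forward inner bound]\label{thm:main}
Every classical-quantum relay channel satisfies
$C\ge\Rdmf\equiv\sup\min\{R_1,R_2,R_3\}$, where the supremum is over all strategies and
\begin{align*}
R_1&=I(U;B_1|X_1V)+I(X;BZQ|T)-[H(Q|BZT)]^+,\\
R_2&=I(U;B_1|X_1V)+I(XX_1;B|UV)-\Delta,\\
R_3&=I(XX_1;B)-\Delta,\\
\Delta&=I(ZQ;E|XBT).
\end{align*}
\end{theorem}

The loss $\Delta$ is the rate that the Relay spends on describing noise. The term $H(Q|BZT)$ is the entanglement cost of merging $Q$ to the Destination \cite{HOW07}. When this cost is not positive, $R_1$ is the same as if the Destination held $Q$.

Let $\Rmeas$ denote the same supremum restricted to trivial $Q$, and let $\Rmf$ denote the measure-forward rate of \cite{P25}. Appendix~\ref{app:earlier} recalls the definition of $\Rmf$ and shows that, for every channel,
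\begin{equation}\label{eq:chain}
\max\{\Rpdf,\Rmf\}\le\Rmeas\le\Rdmf .
\end{equation}

Both inequalities can be far from tight. Call a channel \emph{orthogonal} if $B=B_0B'$ and $\rho_{x,x_1}=\rho_x^{B_1B_0}\otimes\tau_{x_1}^{B'}$. In that case $R_0=\max_{p(x_1)}I(X_1;B')$ denotes the capacity of the Relay's link. Let $h$ be the binary entropy.

\begin{theorem}[Separations]\label{thm:sep}
There are orthogonal channels with each of the following properties.
\begin{enumerate}
\item[(i)] A family, indexed by $\lambda\to0$, has binary $X$, qubits $B_1$ and $B_0$ in a joint pure state, and
\[
\Rdmf=C=h(\lambda)\ge\lambda\log\tfrac1\lambda,\qquad \Rpdf=0,\qquad \Rmf=O\big(\lambda\log\log\tfrac1\lambda\big).
\]
\item[(ii)] One fixed channel, with qubits $B_1$ and $B_0$, has $\Rdmf=C>\frac1k\Rmeas(\cN^{\otimes k})$ for every $k\ge1$.
\item[(iii)] For every $k\ge1$ and $\epsilon>0$, some channel with binary $X$ has $\Rdmf=C\ge1-\epsilon$ and $\Rmeas(\cN^{\otimes k})\le\epsilon$.
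\end{enumerate}
\end{theorem}

For the remaining results, write the Relay's output as $B_1=ZQ$, where $Z$ is a classical label:
\begin{equation}\label{eq:label}
\rho_{x,x_1}^{B_1B}=\sum_zp(z|x,x_1)\,\proj{z}^Z\otimes\rho^{QB}_{x,x_1,z}.
\end{equation}
Every channel has this form with $Z$ constant and $Q=B_1$. We reuse the letters $Z$ and $Q$ because the relevant instrument simply reads $Z$ and keeps $Q$.

\begin{theorem}[Outer bound]\label{thm:outer}
For every decomposition \eqref{eq:label},
\[
C\le\max_{p(x,x_1)}\min\{I(XX_1;B),\ I(X;B_1B|X_1),\ I(X;ZB|X_1)+H(Q|ZX_1)\}.
\]
\end{theorem}

The first two terms form the cutset bound \cite{DGHW20}. The third is a version, for an adaptive Relay with quantum memory, of the bound on locally accessible information in \cite{BHSS03}. It can be strictly smaller. For the orthogonal channel whose states $\rho_x$ are the four Bell states, with $R_0=2$, the cutset bound is $2$ and Theorem~\ref{thm:outer} gives $1$.

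\begin{theorem}[Capacity]\label{thm:cap}
Suppose that the following hold in \eqref{eq:label} whenever $p(z|x,x_1)>0$:
\begin{enumerate}
\item[(P1)] the marginal $\rho^Q_{x,x_1,z}$ does not depend on $x$;
\item[(P2)] $H(Q|B)=-H(Q)$ in the state $\rho^{QB}_{x,x_1,z}$.
\end{enumerate}
Then $C=\Rdmf$ in each of the following cases.

(a) If $Z$ is a function of $X$, then
\begin{equation}\label{eq:capa}
C=\max_{p(v)p(x|v)p(x_1|v)}\min\left\{\begin{array}{l}
I(XX_1;B),\quad I(XX_1;ZB|V),\\[2pt]
I(X;B_1B|X_1V),\quad I(X;ZB|X_1V)+H(Q|ZX_1)
\end{array}\right\},
\end{equation}
and $V$ needs at most $|\mathcal X||\mathcal X_1|+3$ values.

(b) If the channel is orthogonal and $H(Z|B_0)=0$ in every state $\rho_x$, then
\begin{equation}\label{eq:capb}
C=\max_{p(x)}\min\{I(X;B_0)+R_0,\ I(X;B_1B_0),\ I(X;ZB_0)+H(Q|Z)\}.
\end{equation}
\end{theorem}

Condition (P2) says that $B$ contains a purification of $Q$. It holds, for example, if $\rho^{QB}_{x,x_1,z}$ is a pure state tensored with any state at the Destination. With $Z$ constant, part (a) covers every channel with pure outputs whose Relay marginal does not depend on $x$, whether or not it is orthogonal. For classical channels $Q$ is trivial. Part (a) is then an instance of \cite{EGA82}, and part (b) is the theorem of \cite{Kim08}.

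Without (P1) we still obtain a guarantee for pure outputs. It parallels the factor $\frac12$ that Winter found for an unlimited link \cite{W05}.

\begin{corollary}\label{cor:half}
Every orthogonal channel whose states $\rho_x^{B_1B_0}$ are pure satisfies $\Rdmf\ge C/2$.
\end{corollary}

By Theorem~\ref{thm:sep}(i), the rate $\max\{\Rpdf,\Rmf\}$ guarantees no constant fraction of the capacity on this class.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and states the published results on which the proofs rely.

\subsubsection{Quantum systems}
Logarithms are to base two, $H$ is the von Neumann entropy, and $\|\cdot\|_1$ is the trace norm. We use strong subadditivity and data processing freely. The Alicki--Fannes inequality \cite{AF04} states that $\|\rho^{AB}-\sigma^{AB}\|_1\le\gamma\le\frac12$ implies
\begin{equation}\label{eq:AF}
|H(A|B)_\rho-H(A|B)_\sigma|\le4\gamma\log\dim A+2h(\gamma).
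\end{equation}

\begin{lemma}[Gentle measurement \cite{W99,Wbook}]\label{lem:gentle}
If $\rho$ is a state, $0\le\Lambda\le I$ and $\Tr[\Lambda\rho]\ge1-\epsilon$, then $\|\sqrt\Lambda\rho\sqrt\Lambda-\rho\|_1\le2\sqrt\epsilon$.
\end{lemma}

\subsubsection{Quantum decoding}
We need three coding results. The first is the conditional form of the Holevo--Schumacher--Westmoreland theorem \cite{H98,SW97}, proved for instance in the appendix of \cite{SWV12}.

\begin{lemma}[Packing]\label{lem:pack}
Fix $p(s,a)$, states $\sigma^B_{s,a}$, and $R<I(A;B|S)$. Draw $S^n$ i.i.d. Given $S^n$, draw at most $2^{nR}$ codewords $A^n(m)$ independently from $\prod_ip(a_i|S_i)$. There is a POVM on $B^n$, depending only on $S^n$ and the codewords, that identifies $m$ from $\bigotimes_i\sigma_{S_i,A_i(m)}$ with expected error tending to zero, uniformly in $m$.
\end{lemma}

\begin{lemma}[Binning \cite{DW03,RR12}]\label{lem:bin}
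Take $n$ copies of a state $\sigma^{WB}$ with $W$ classical. Let $R>H(W|B)$, and let $f$ be an independent, uniformly random function from $\mathcal W^n$ to a set of size $\lfloor2^{nR}\rfloor$. There is a POVM on $B^n$, depending on $f$ and $f(W^n)$, that identifies $W^n$ with expected error tending to zero.
\end{lemma}

\begin{lemma}[Measurement compression \cite{W04,WHBH12}]\label{lem:mc}
Let $\phi^{AF}$ be pure, and let $\omega^{YF}$ result from a POVM on $A$ with outcome $Y$. For every $\delta>0$ and all large $k$, there are a finite random variable $G$ independent of $A^kF^k$, POVMs $\{M_{w|g}\}_w$ on $A^k$ with at most $2^{k(I(Y;F)+\delta)}$ outcomes each, and a function $\hat y$, with the following property. If $W$ is the outcome of $\{M_{w|G}\}$ on $\phi^{\otimes k}$, then the joint state of $\hat y(G,W)$ and $F^k$ is within $\delta$ of $\omega^{\otimes k}$ in trace norm.
\end{lemma}

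\subsubsection{Error analysis}
We use the average probability of error and allow the Relay a quantum memory, as in \cite{P25}.

\begin{definition}
A code of length $N$ has codewords $x^N(m)$, a sequence of Relay instruments, and a decoding POVM on $B^N$. The Relay's memory is initially trivial. Before channel use $i$, the Relay applies an instrument to its memory, and the outcome determines $X_{1i}$. The output $B_{1i}$ is then added to the memory. The capacity $C$ is the supremum of the rates at which the error probability for a uniform message can be made to vanish as $N\to\infty$.
\end{definition}

A code for $\cN^{\otimes k}$ is also a code for $\cN$, so
\begin{equation}\label{eq:block}
C(\cN)\ge\tfrac1kC(\cN^{\otimes k}).
\end{equation}

\section{Achievability proof}\label{sec:proof}

We prove Theorem~\ref{thm:main} in three stages.
\begin{itemize}
\item A block-Markov code lets the Relay decode one message and forward the outcome $W$ of a measurement without loss.
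\item Taking $W$ to be the outcome of a compressed measurement gives the theorem for trivial $Q$.
\item A collective rank-one measurement on many copies of $Q$ gives the general case.
\end{itemize}
Throughout, $p(v)p(x_1|v)p(u,x|v)$ is fixed and $a\equiv I(U;B_1|X_1V)$.

\begin{proposition}\label{prop:hash}
For each $t$, let $\{M_{w|t}\}_w$ be a POVM on $B_1$ with outcome $W$, and put $D=H(W|XBT)$. Then
\[
C\ge\min\{a+I(X;BW|T),\ a+I(XX_1;B|UV)-D,\ I(XX_1;B)-D\}.
\]
\end{proposition}

To prove this, we first assume that
\begin{equation}\label{eq:WZ}
H(W|BT)<I(X_1;B|UV)\quad\text{or}\quad W\text{ is constant},
\end{equation}
and show that
\begin{equation}\label{eq:seq}
C\ge\min\{a,I(VU;B)\}+I(X;BW|T).
\end{equation}
Choose rates with
\[
R_\ell<\min\{a,I(VU;B)\},\qquad R_m<I(X;BW|T),\qquad H(W|BT)<R_s<I(X_1;B|UV).
\]
The indices $\ell$, $m$ and $s$ range over sets of sizes $\lfloor2^{nR_\ell}\rfloor$, $\lfloor2^{nR_m}\rfloor$ and $\lfloor2^{nR_s}\rfloor$. If the upper bound on $R_\ell$ or $R_m$ is zero, that index takes a single value. If $W$ is constant, $s$ takes a single value. Constants need no decoding.

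\medskip
\textbf{Codebook construction}. We use $b+1$ blocks of length $n$. Independently for each block $j$, draw:
\begin{itemize}
\item for each $\ell'$, a word $v^n(\ell')$ from $\prod_ip(v_i)$;
\item for each $(s,\ell')$, a word $x_1^n(s|\ell')$ from $\prod_ip(x_{1i}|v_i(\ell'))$;
\item for each $(\ell,\ell')$, a word $u^n(\ell|\ell')$ from $\prod_ip(u_i|v_i(\ell'))$;
\item for each $(m,\ell,\ell')$, a word $x^n(m|\ell,\ell')$ from $\prod_ip(x_i|u_i(\ell|\ell'),v_i(\ell'))$;
\item a uniformly random function $f_j$ from $\mathcal W^n$ to the range of $s$.
\end{itemize}

\medskip
\textbf{Transmission}. The messages are $(\ell_j,m_j)$ for $1\le j\le b$. Set $\ell_0=s_0=\ell_{b+1}=m_{b+1}=1$. In block $j$ the Source sends $x^n(m_j|\ell_j,\ell_{j-1})$ and the Relay sends $x_1^n(s_{j-1}|\ell_{j-1})$. Write
\[
t^n_j=\big(v^n(\ell_{j-1}),\,u^n(\ell_j|\ell_{j-1}),\,x_1^n(s_{j-1}|\ell_{j-1})\big).
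\]
After block $j\le b$, the Relay decodes $\ell_j$ from its outputs $B^n_{1(j)}$. It then measures the same systems letter by letter, using the POVMs $\{M_{w|t}\}$ selected by $t_j^n$. It obtains $w_j^n$ and sets $s_j=f_j(w^n_j)$. Each party uses its own estimates of the quantities it has decoded. Every decoding POVM $\{\Lambda_i\}$ is implemented with Kraus operators $\sqrt{\Lambda_i}$.

\medskip
\textbf{Decoding at the Destination}. After the last block, the Destination makes four passes over its outputs $B^n_{(j)}$.
\begin{enumerate}
\item For $j=b+1,\dots,2$, knowing $\ell_j$, it decodes $\ell_{j-1}$ from $B^n_{(j)}$.
\item For $j=2,\dots,b+1$, knowing $\ell_{j-1}$ and $\ell_j$, it decodes $s_{j-1}$ from $B^n_{(j)}$.
\item For $j=1,\dots,b$, knowing $t_j^n$ and $s_j$, it decodes $w_j^n$ from $B^n_{(j)}$.
\item For $j=1,\dots,b$, knowing $t_j^n$, it decodes $m_j$ from $w^n_j$ and $B^n_{(j)}$.
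\end{enumerate}

\medskip
\textbf{Error analysis}. Fix the messages. There are at most $5b$ decoding measurements. In the \emph{ideal process}, each of them is replaced by an operation that copies the correct value into the estimate and leaves the quantum systems alone. The measurements of $W$ are kept.

In the ideal process $s_{j-1}$ is independent of the codebook of block $j$. Conditioned on $s_{j-1}$, the transmitted words and the outputs of block $j$ therefore form $n$ independent copies of the single-letter state. We test each decoder on the ideal process, averaging over the codewords on which its POVM does not depend.
\begin{itemize}
\item At the Relay, Lemma~\ref{lem:pack} applies with $S=(V,X_1)$ and $A=U$, because $p(u|v)=p(u|v,x_1)$ and $R_\ell<a$.
\item In pass 1, the candidates $(v^n(\ell),u^n(\ell_j|\ell))$ are independent for different $\ell$. Lemma~\ref{lem:pack} applies with $S$ constant and $A=(V,U)$.
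\item In pass 2, it applies with $S=(V,U)$ and $A=X_1$, because $p(x_1|v)=p(x_1|v,u)$.
\item In pass 3, Lemma~\ref{lem:bin} applies with side information $BT$, because $f_j$ is independent of the words and outputs of block $j$.
\item In pass 4, Lemma~\ref{lem:pack} applies with $S=T$, $A=X$ and output $BW$, because $p(x|u,v)=p(x|t)$.
\end{itemize}
Thus each decoder, applied to the ideal state, errs with probability at most some $\epsilon_n\to0$.

Now regard the codebooks and all true values as classical registers of one global state. Apply a single decoder to the ideal state. By Lemma~\ref{lem:gentle} and concavity of the square root, the branch with the correct outcome is within $2\sqrt{\epsilon_n}$ of the result of copying. The other branches have total trace at most $\epsilon_n$. Replace the decoders by copying operations one at a time, in chronological order. Later operations cannot increase the trace norm, so the real and ideal final states differ by at most $5b(2\sqrt{\epsilon_n}+\epsilon_n)$.

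The ideal process makes no error. Hence some choice of codebooks has vanishing average error as $n\to\infty$, at a rate tending to $(R_\ell+R_m)b/(b+1)$. Letting $b$ grow proves \eqref{eq:seq}.

\medskip
\textbf{Removing the constraint}. Put $g=H(W|BT)$ and $c=I(X_1;B|UV)$. Then $0\le D\le g$, and the chain rule gives
\begin{align*}
I(X;BW|T)&=I(X;B|T)+g-D,\\
I(XX_1;B|UV)&=c+I(X;B|T),\\
I(XX_1;B)&=I(VU;B)+c+I(X;B|T).
\end{align*}
Adjoin to $V$ two independent bits, equal to one with probabilities $\alpha$ and $\beta$. When the first bit is one, adjoin $X_1$ to $V$ as well. When the second bit is zero, replace $W$ by a constant. The variables $X_1$ and $(U,X)$ remain independent given the new $V$.

This modification leaves $a$ and $I(X;B|T)$ unchanged. It adds $\alpha c$ to $I(VU;B)$, and it turns $c,g,D$ into $(1-\alpha)c,\beta g,\beta D$. By \eqref{eq:seq},
\begin{equation}\label{eq:ab}
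C\ge\min\{a,I(VU;B)+\alpha c\}+I(X;B|T)+\beta(g-D)
\end{equation}
whenever $\beta g<(1-\alpha)c$ or $\beta=0$. The bound also holds when $\beta g=(1-\alpha)c$. If $\beta g>0$, approach $\beta$ from below. If $\beta g=0$, the right side equals its value at $\beta=0$.

If $g\le c$, take $\beta=1$ and $\alpha c=c-g$. The right side of \eqref{eq:ab} is then the minimum of the first and third terms in Proposition~\ref{prop:hash}. If $g>c$, take $\alpha=0$ and $\beta=c/g$. The right side is then at least the minimum of the second and third terms. This proves Proposition~\ref{prop:hash}.

\medskip
\textbf{Compressing the measurement}. The next stage reduces the loss from $D$ to $\Delta$.

\begin{proposition}\label{prop:meas}
Every classical-quantum relay channel satisfies $C\ge\Rmeas$.
\end{proposition}

\begin{IEEEproof}
Take a strategy with trivial $Q$, given by POVMs $\{\Lambda_{z|t}\}$. Apply Lemma~\ref{lem:mc} to
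\[
\sum_t\sqrt{p(t)}\,\ket t^{T'}\ket t^{T}\ket{\phi_t}^{XB_1BE},\qquad A=T'B_1,\qquad F=TXBE,
\]
and to the POVM $\{\proj t\otimes\Lambda_{z|t}\}$, whose outcome is the pair $Y=(t,z)$. In the resulting state,
\[
I(Y;F)=H(T)+I(Z;XBE|T),\qquad I(Y;TXB)=H(T)+I(Z;XB|T).
\]
The difference of these two quantities is $\Delta$.

Define POVMs on $B_1^k$ by $M_{w|g,t^k}=\bra{t^k}M_{w|g}\ket{t^k}$. Using them with a classical i.i.d.\ sequence $T^k$ produces the state of Lemma~\ref{lem:mc} with $T^k$ dephased. Dephasing $T^k$ leaves $\omega^{\otimes k}$ unchanged, so the approximation in the lemma still holds.

Put $\hat Y=\hat y(G,W)$. Since $G$ is independent of $T^kX^kB^k$,
\begin{align*}
H(W|X^kB^kT^kG)&=H(W|G)-I(WG;T^kX^kB^k)\\
&\le k(I(Y;F)+\delta)-I(\hat Y;T^kX^kB^k)\le k(\Delta+\delta'),\\
I(X^k;B^kW|T^kG)&=I(X^k;B^kWG|T^k)\\
&\ge I(X^k;B^k\hat Y|T^k)\ge k(I(X;BZ|T)-\delta').
\end{align*}
The last step in each chain uses \eqref{eq:AF}, and $\delta'\to0$ as $\delta\to0$, uniformly in $k$.

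Apply Proposition~\ref{prop:hash} to $\cN^{\otimes k}$ with these POVMs, with $(V^k,G)$ in place of $V$, and with $U^k,X^k,X_1^k$ in place of $U,X,X_1$. Every quantity that does not involve $W$ is multiplied by $k$. Use \eqref{eq:block} and let $\delta\to0$.
\end{IEEEproof}

\medskip
\textbf{Forwarding the quantum register}. Let $d=\dim Q^k$. By Carath\'eodory's theorem applied to the Haar average, there are finitely many pure states $\psi_y$ on $Q^k$ and probabilities $\mu_y$ such that
\begin{equation}\label{eq:design}
\sum_y\mu_y\,\psi_y\otimes\psi_y=\frac{I+\mathrm{SWAP}}{d(d+1)}.
\end{equation}
A partial trace shows that $\{d\mu_y\psi_y\}$ is a POVM. From now on, $Y$ denotes its outcome.

The next lemma is a conditional form of the entanglement-of-assistance theorem \cite{SVW05,HOW07}. We give a proof because we need a single measurement that works for several systems $A$ at once.

\begin{lemma}\label{lem:design}
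Let $\zeta^{SQA}$ be a state with $S$ classical, and measure $Q^k$ in $\zeta^{\otimes k}$ as above. Then
\[
\lim_{k\to\infty}\tfrac1kI(Y;A^k|S^k)=[-H(Q|AS)]^+.
\]
\end{lemma}

\begin{IEEEproof}
Put $\nu=\min\{H(A|S),H(QA|S)\}$. We must show that $\frac1kH(A^k|YS^k)\to\nu$.

Clearly $H(A^k|YS^k)\le kH(A|S)$. Purify each conditional state $\zeta_s^{QA}$ by a system $P$. The POVM has rank one, so $A^kP^k$ is pure given $Y$ and $S^k$. Therefore
\[
H(A^k|YS^k)=H(P^k|YS^k)\le kH(P|S)=kH(QA|S).
\]

For the lower bound, first consider any state $\xi$ on $Q^kA^k$. Put $\xi_y=d\bra{\psi_y}\xi\ket{\psi_y}$ and $r_y=\Tr\xi_y$, so that $\sum_y\mu_yr_y=1$. Then
\begin{align}
H(A^k|Y)_\xi&=-\sum_y\mu_y\Tr[\xi_y\log\xi_y]+\sum_y\mu_yr_y\log r_y\nonumber\\
&\ge-\log\sum_y\mu_y\Tr[\xi_y^2]
=-\log\Big[\frac d{d+1}\big(\Tr[(\xi^{A^k})^2]+\Tr[\xi^2]\big)\Big].\label{eq:purity}
\end{align}
We applied Jensen's inequality to each of the two sums and then used \eqref{eq:design}.

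Fix $\delta>0$. For each $s^k$, let $\Pi$ and $\Pi_A$ be the spectral projectors of $\zeta_{s^k}^{Q^kA^k}$ and $\zeta_{s^k}^{A^k}$ onto the eigenvalues at most $2^{-k(\nu-\delta)}$. By the weak law of large numbers, the weight of each projector in $\zeta_{s^k}$ tends to one on average over $s^k$. Let $\xi'=\Pi_A\Pi\zeta_{s^k}\Pi\Pi_A$. Its operator norm is at most $2^{-k(\nu-\delta)}$. The same is true of its marginal on $A^k$, because $\Pi\zeta_{s^k}\Pi\le\zeta_{s^k}$.

By Lemma~\ref{lem:gentle} and Markov's inequality, outside a set of sequences $s^k$ of vanishing probability we have $\Tr\xi'\ge\frac12$, and $\xi=\xi'/\Tr\xi'$ is within $o(1)$ of $\zeta_{s^k}$. For these sequences, \eqref{eq:purity} gives $H(A^k|Y)_\xi\ge k(\nu-\delta)-2$. By \eqref{eq:AF}, replacing $\xi$ by $\zeta_{s^k}$ costs $o(k)$. The other sequences contribute nonnegative entropy, and $\delta$ is arbitrary.
\end{IEEEproof}

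\medskip
\textbf{Proof conclusion}. Take any strategy. On $\cN^{\otimes k}$, use i.i.d.\ inputs, apply the instruments letter by letter, and then measure $Q^k$ as above. This is a strategy for $\cN^{\otimes k}$ with classical outcome $(Z^k,Y)$, no quantum output, and purifying system $E^k$.

Put $S=(T,Z)$ and $J(A)=-H(Q|AS)_\theta$. Strong subadditivity gives $J(XB)\le J(XBE)$. The chain rule and Lemma~\ref{lem:design}, with $A=XBE$ and $A=XB$, give
\begin{align*}
\lim_{k\to\infty}\tfrac1kI(Z^kY;E^k|X^kB^kT^k)&=I(Z;E|XBT)+[J(XBE)]^+-[J(XB)]^+\\
&\le I(Z;E|XBT)+J(XBE)-J(XB)=\Delta.
\end{align*}
With $A=XB$ and $A=B$, they give
\begin{align*}
\lim_{k\to\infty}\tfrac1kI(X^k;B^kZ^kY|T^k)&=I(X;BZ|T)+[J(XB)]^+-[J(B)]^+\\
&\ge I(X;BZ|T)+J(XB)-J(B)-[-J(B)]^+\\
&=I(X;BZQ|T)-[H(Q|BZT)]^+.
\end{align*}
All other terms in the bound are multiplied by $k$. Apply Proposition~\ref{prop:meas} to $\cN^{\otimes k}$, use \eqref{eq:block}, and let $k\to\infty$. We obtain $C\ge\min\{R_1,R_2,R_3\}$, which proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

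\section{Discussion}\label{sec:disc}

A Relay with a classical transmitter can use a quantum description of its output, and the resulting rate has a single-letter form. This rate is never below partial decode-forward or measure-forward, and it equals the capacity under the hypotheses of Theorem~\ref{thm:cap}.

The results have three limitations. First, we have not bounded the sizes of the auxiliary systems in Theorem~\ref{thm:main}, although the formulas in Theorem~\ref{thm:cap} are finite optimizations. Second, we claim no new rates for classical channels. Third, Theorem~\ref{thm:sep} compares with a finite number of letters. Our proof shows that $\frac1k\Rmeas(\cN^{\otimes k})$ reaches $\Rdmf$ in the limit of large $k$.

It remains open whether the factor in Corollary~\ref{cor:half} can be improved, and whether Theorem~\ref{thm:cap}(a) extends to labels that also depend on the Relay's input.

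\appendices

\section{The earlier bounds as special cases}\label{app:earlier}

We prove \eqref{eq:chain}. Taking $V=X_1$ with $Z$ and $Q$ trivial gives $\Delta=0$ and recovers $\Rpdf$.

For a classical-quantum channel, the measure-forward rate \cite[Theorem~4]{P25} is
\[
\Rmf=\sup I(\tX;Z_1B|\tX_1)\quad\text{subject to}\quad I(Z_1;Y_1|\tX_1B)\le I(\tX_1;B).
\]
Here $(\tX,X)$ and $(\tX_1,X_1)$ are independent pairs, which allows randomized input letters. The variable $Y_1$ is the outcome of a POVM on $B_1$, and $Z_1$ is drawn from some $p(z_1|y_1,\tilde x_1)$.

Given a feasible choice, take $U$, $V$ and $Q$ trivial and $Z=(\tX_1,Z_1)$. The instrument draws $\tX_1$ from $p(\tilde x_1|x_1)$. Independence and data processing give
\[
R_1=I(X;BZ_1\tX_1X_1)\ge I(\tX;Z_1B|\tX_1).
\]
Since $Z$ is generated from $Y_1$ and $X_1$ alone,
\begin{align*}
\Delta&\le I(Z;Y_1|XBX_1)=H(Z_1|XX_1\tX_1B)-H(Z_1|Y_1\tX_1)\\
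&\le H(Z_1|\tX\tX_1B)-H(Z_1|Y_1\tX_1)\\
&=I(Z_1;Y_1|\tX_1B)-I(\tX;Z_1|\tX_1B)\le I(\tX_1;B)-I(\tX;Z_1|\tX_1B).
\end{align*}
Hence $R_2=R_3\ge I(\tX\tX_1;B)-\Delta\ge I(\tX;Z_1B|\tX_1)$, and so $\Rmf\le\Rmeas$.

\section{The converse}\label{app:conv}

We prove Theorem~\ref{thm:outer}. The method of tracking a mutual information plus the entropy of a memory follows \cite{DQSW19}, where it is applied to classical feedback.

Fix a code with uniform message $M$. Since $Z_i$ is classical, we may assume that the Relay reads it on arrival. We may also refine the Relay's instruments so that each outcome has a single Kraus operator, and let the Relay record all outcomes. Neither change affects the joint state of the message, the inputs and $B^N$.

Let $O_i$ be the Relay's classical record just before channel use $i$. It includes $X_{1i}$ and $V_i\equiv Z^{i-1}$. Let $K_i$ be the quantum memory at that time. After the last channel use, take the instrument to be the identity.

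Given $(X_i,X_{1i})$, the new outputs $Z_iQ_iB_i$ are in the state $\rho_{X_i,X_{1i}}$, in tensor product with $MB^{i-1}O_iK_i$. Let $L$ be any part of the new outputs, $P$ any part of $B^{i-1}O_iK_i$, and $P_0$ any classical part of $P$. Strong subadditivity gives
\begin{equation}\label{eq:fresh}
I(M;L|P)\le H(L|P_0)-H(L|X_iX_{1i})=I(X_iX_{1i};L|P_0).
\end{equation}
The chain rule and \eqref{eq:fresh} yield
\begin{align}
I(M;B^N)&\le\sum_iI(X_iX_{1i};B_i),\label{eq:c1}\\
I(M;B^N)\le I(M;Z^NB^N)&\le\sum_iI(X_iX_{1i};Z_iB_i|V_i).\label{eq:c2}
\end{align}
The quantity $I(M;B^{i-1}O_iK_i)$ starts at zero and cannot increase under the Relay's instruments. Bounding its increase during each channel use by \eqref{eq:fresh} yields
\begin{equation}\label{eq:c3}
I(M;B^N)\le\sum_iI(X_i;B_{1i}B_i|X_{1i}V_i).
\end{equation}

For the last bound, define $\Psi_i=I(M;B^{i-1}O_i)+H(K_i|O_i)$. The record $O_1$ is independent of $M$, and $K_1$ is pure given $O_1$, so $\Psi_1=0$. Also $I(M;B^N)\le\Psi_{N+1}$.

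Put $O'=(O_i,Z_i)$, and let $G$ be the outcome of the next instrument, so that $O_{i+1}=(O',G)$. For each value of $O'$, purify the state of $K_iQ_iMB^i$. Let $F$ consist of $MB^i$ and the purifying system. Each outcome has one Kraus operator, so $K_{i+1}F$ is pure given $O_{i+1}$. Therefore
\[
I(M;G|B^iO')\le I(G;F|O')=H(K_iQ_i|O')-H(K_{i+1}|O_{i+1}).
\]
Together with \eqref{eq:fresh} and subadditivity, this gives
\[
\Psi_{i+1}\le I(M;B^iO')+H(K_iQ_i|O')\le\Psi_i+I(X_i;Z_iB_i|X_{1i}V_i)+H(Q_i|Z_iX_{1i}).
\]
Summing over $i$,
\begin{equation}\label{eq:c4}
I(M;B^N)\le\sum_i\big[I(X_i;Z_iB_i|X_{1i}V_i)+H(Q_i|Z_iX_{1i})\big].
\end{equation}

Choose $i$ uniformly at random and put $V=(i,V_i)$, $X=X_i$ and $X_1=X_{1i}$. By \eqref{eq:c1}--\eqref{eq:c4} and concavity of the entropy, $\frac1NI(M;B^N)$ is at most each of the four terms in \eqref{eq:capa}, evaluated for this distribution $p(v,x,x_1)$. The outputs depend on $V$ only through $(X,X_1)$, so deleting $V$ from the conditioning cannot decrease these terms. Fano's inequality and the Holevo bound now give Theorem~\ref{thm:outer}.

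For an orthogonal channel we have
\begin{gather*}
I(XX_1;B)\le I(X;B_0)+R_0,\qquad I(X;B_1B|X_1)\le I(X;B_1B_0),\\
I(X;ZB|X_1)+H(Q|ZX_1)\le I(X;ZB_0)+H(Q|Z).
\end{gather*}
Hence the right side of \eqref{eq:capb} is an upper bound on the capacity of \emph{every} orthogonal channel.

\section{The capacity results}\label{app:cap}

Use the instrument that reads $Z$ and keeps $Q$. Given $T$ and $Z$, the state of $QXBE$ is pure, so $H(Q|XBEZT)=-H(Q|ZT)$. Since $Z$ is classical, it follows that
\begin{equation}\label{eq:loss}
\Delta\le H(Z|XBT)+H(Q|XBZT)+H(Q|ZT).
\end{equation}
The chain rule also gives
\begin{equation}\label{eq:R1}
R_1=a+\min\{I(X;B_1B|T),\ I(X;ZB|T)-H(Q|XBZT)\}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]
By (P2) and then (P1),
\[
-H(Q|XBZT)=H(Q|XZT)=H(Q|ZT)=H(Q|ZX_1).
\]
In both cases $H(Z|XBT)=0$, so \eqref{eq:loss} gives $\Delta=0$.

(a) Take $U=Z$, which is allowed because $Z$ is a function of $X$. Then $a=H(Z|X_1V)=H(Z|V)$. By \eqref{eq:R1}, $R_1$ is the minimum of the last two terms in \eqref{eq:capa}. Moreover,
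\[
R_2=H(Z|V)+I(XX_1;B|ZV)=I(XX_1;ZB|V),\qquad R_3=I(XX_1;B).
\]
Thus $\Rdmf$ is at least the right side of \eqref{eq:capa}.

For the converse, it remains to check that the distribution obtained in Appendix~\ref{app:conv} has the form $p(v)p(x|v)p(x_1|v)$. This step is familiar from multiple-access channels with partial cribbing \cite{AP13}. By (P1), the state that the Relay receives at each step depends only on the label and on its own input. By induction, the state of $O_iK_i$ given $M=m$ depends on $m$ only through $Z^{i-1}$, which is a function of $m$. Hence $X_{1i}$ and $X_i$ are independent given $V_i$.

The bound on the size of $V$ follows from Carath\'eodory's theorem, since it suffices to preserve $p(x,x_1)$ and three conditional mutual informations.

(b) Take $U$ and $V$ trivial, and let $p(x_1)$ attain $R_0$. Then $R_2=R_3=I(X;B_0)+R_0$, and \eqref{eq:R1} gives the other two terms in \eqref{eq:capb}. The converse was proved in Appendix~\ref{app:conv}.
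\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:half}]
Take $Z$ constant and $Q=B_1$. Let $p(x)$ maximize the right side of \eqref{eq:capb}, and call the maximum $C^*$. We know that $C\le C^*$. Put $\chi=I(X;B_1)$, and let $X_1$ be independent of $X$ and attain $R_0$.

Purity gives $-H(B_1|XB_0)=H(B_1|X)=H(B_1)-\chi$. With $U$ and $V$ trivial, \eqref{eq:loss} gives $\Delta\le\chi$. Together with \eqref{eq:R1}, this shows that $\Rdmf\ge C^*-\chi$. Partial decode-forward with $U=X$ gives
\[
\Rdmf\ge\min\{\chi,I(X;B_0)+R_0\}\ge\min\{\chi,C^*\}.
\]
One of these two lower bounds is at least $C^*/2$.
\end{IEEEproof}

\section{The separations}\label{app:sep}

We prove Theorem~\ref{thm:sep}. In all three examples the Relay's marginal does not depend on the inputs. Thus $a=0$, and conditioning $R_1$ on the value of $T$ shows that
\begin{equation}\label{eq:measbound}
\Rmeas(\cN^{\otimes k})\le\sup I(X^k;B_0^kZ).
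\end{equation}
The supremum is over distributions $p(x^k)$ and POVMs on $B_1^k$ with outcome $Z$. This outcome is independent of $X^k$. Refining the POVM to rank one cannot decrease the information.

\medskip
\textbf{Part (i)}. Let $\rho_\pm$ be the pure states $\sqrt{1-\lambda}\ket{00}\pm\sqrt\lambda\ket{11}$. Let the Relay's link be a classical erasure channel of capacity $R_0=h(\lambda)$. Neither marginal depends on $x$, so $\Rpdf=0$. A uniform input gives $H(B_1B_0)=H(B_1)=h(\lambda)$, so Theorem~\ref{thm:cap}(b) gives $\Rdmf=C=h(\lambda)$.

Take any feasible choice in $\Rmf$ and put $Z=(\tX_1,Z_1)$. The pair $(Y_1,Z)$ is independent of $(\tX,X)$. Given $\tX_1$, the system $B'$ is independent of $\tX XY_1Z_1B_0$. Hence the rate is at most $I(X;B_0|Z)$, and the constraint gives
\begin{equation}\label{eq:budget}
I(Z;Y_1)\le I(Z_1;Y_1|\tX_1B)+I(Z_1;B_0|\tX_1)\le R_0+H(B_0)=2h(\lambda).
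\end{equation}

Given $Y_1=y$ and $X=\pm$, the state of $B_0$ has the form
\[
\begin{pmatrix}1-r_y&\pm c_y\\ \pm\bar c_y&r_y\end{pmatrix},\qquad |c_y|^2\le r_y,\qquad \EE r_{Y_1}=\lambda,\qquad \EE c_{Y_1}=0.
\]
Given $Z=z$ it has the same form, with $r(z)=\EE[r_{Y_1}|z]$ and $c(z)=\EE[c_{Y_1}|z]$.

We bound $\chi_z=I(X;B_0|Z=z)$ in two ways. First, $\chi_z\le h(r(z))$. Second, the squared fidelity of qubit states $\sigma,\sigma'$ is $\Tr[\sigma\sigma']+2\sqrt{\det\sigma\det\sigma'}$, which here equals $1-4|c(z)|^2$. By Uhlmann's theorem the two states have purifications with this squared overlap. The entropy of a mixture of two pure states is largest for equal weights, so
\[
\chi_z\le h\Big(\tfrac12-\tfrac12\sqrt{1-4|c(z)|^2}\Big)\le h(2|c(z)|^2).
\]

Let $p$ be the law of $Y_1$, and let $q_z$ be its law given $Z=z$. Since $c(z)=\sum_y(q_z(y)-p(y))c_y$, the Cauchy--Schwarz inequality gives
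\[
|c(z)|^2\le\sum_y\big(\sqrt{q_z(y)}-\sqrt{p(y)}\big)^2\ \sum_y\big(\sqrt{q_z(y)}+\sqrt{p(y)}\big)^2r_y\le2D(q_z\|p)\,(r(z)+\lambda).
\]
In the last step we bounded the first sum by the relative entropy.

Put $\gamma=(\log\frac1\lambda)^{-2}$, which exceeds $\lambda$ when $\lambda$ is small. Since $h(r)\le r\log(e/r)$, the values $z$ with $r(z)\ge\gamma$ contribute at most $\lambda\log(e/\gamma)$ to $\EE\chi_Z$. For the other values, \eqref{eq:budget} gives
\[
\EE\big[2|c(Z)|^2\,\mathbf 1\{r(Z)<\gamma\}\big]\le8\gamma I(Z;Y_1)\le16\gamma h(\lambda).
\]
By concavity of $h$, for small $\lambda$ they contribute at most $h(16\gamma h(\lambda))=O(\lambda)$. Thus $\Rmf\le2\lambda\log\log\frac1\lambda+O(\lambda)$.

\medskip
\textbf{Part (ii)}. Let $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Take $R_0=1$ and the six output states
\[
\Big(I\otimes\big(\sqrt{5/6}\,I\pm i\sqrt{1/6}\,\sigma_j\big)\Big)\ket\Phi,\qquad j=1,2,3.
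\]
Each is maximally entangled. Every mixture of them has overlap $5/6$ with $\Phi$. Its entropy is therefore at most
\[
\kappa=h(1/6)+\tfrac16\log3\approx0.914,
\]
with equality only for the Bell-diagonal state with spectrum $(\frac56,\frac1{18},\frac1{18},\frac1{18})$. The uniform mixture is that state. Theorem~\ref{thm:cap}(b) gives $\Rdmf=C=\kappa$.

In \eqref{eq:measbound}, take a rank-one POVM. Let $\xi$ be the average state of $B_1^kB_0^k$, and purify it by $P$. Given $Z=z$, the state of $B_0^kP$ is pure, so its marginal $\xi_z^P$ has rank at most $2^k$. Let $s(\xi)$ be the sum of the $2^k$ largest eigenvalues of $\xi$. Measuring the support projector of $\xi_z^P$ shows that $D(\xi_z^P\|\xi^P)\ge-\log s(\xi)$. Hence
\[
I(X^k;B_0^kZ)\le H(B_0^k|Z)=H(P|Z)=H(\xi)-\EE D(\xi^P_Z\|\xi^P)\le H(\xi)+\log s(\xi).
\]
Subadditivity gives $H(\xi)\le k\kappa$. Equality forces $\xi$ to be a tensor power of the full-rank state above, and then $s(\xi)<1$. The continuous function $H(\xi)+\log s(\xi)$ is thus strictly below $k\kappa$ on the compact set of distributions $p(x^k)$. So is its maximum.

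\medskip
\textbf{Part (iii)}. We use the data-hiding states $\omega_\pm=(I\pm\mathrm{SWAP})/(d(d\pm1))$ on $\mathbb C^d\otimes\mathbb C^d$ and the partial-transpose method for analyzing them \cite{DLT02,EW02}. Let $\Phi_r$ be the standard maximally entangled state of Schmidt rank $r$. Fix $\eta\in(0,1)$ and an integer $r\ge d^{1/\eta}$. Let $B_1$ and $B_0$ each be $\mathbb C^d\oplus\mathbb C^r$, and set
\[
\rho_\pm=(1-\eta)\,\omega_\pm\oplus\eta\,\Phi_r,\qquad R_0\ge1+2\log(d+r).
\]

Take $X$ uniform, $X_1$ attaining $R_0$, $Q=B_1$, and $U,V,Z$ trivial. Then
\[
H(B_1|B_0)\le\log d-\eta\log r\le0,\qquad \Delta\le2\log(d+r).
\]
Hence $R_1=I(X;B_1B_0)=1-\eta$ and $R_2=R_3\ge1$. The map $x\mapsto\rho_x$ is a binary erasure channel, so Theorem~\ref{thm:outer} gives $C\le1-\eta$. Thus $\Rdmf=C=1-\eta$.

Let $\Gamma$ denote transposition of the Destination's system, and let $\mathcal M$ be any measurement of the Relay's system. Transposition preserves the trace norm of each block of $(\mathcal M\otimes\mathrm{id})(O)$. Hence $\|(\mathcal M\otimes\mathrm{id})(O)\|_1\le\|O^\Gamma\|_1$ for every Hermitian $O$.

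With $\pi=I/d^2$, we have $\omega_\pm^\Gamma-\pi=\pm(\Phi_d-\pi)/(d\pm1)$, which has trace norm at most $2/(d-1)$. Also $\|\rho_{x^k}-\bigotimes_i\omega_{x_i}\|_1\le2k\eta$. For every $x^k$, the state of $ZB_0^k$ is therefore within
\[
\gamma=2k\eta+\Big(1+\frac2{d-1}\Big)^k-1
\]
of the fixed state $(\mathcal M\otimes\mathrm{id})(\pi^{\otimes k})$. When $\gamma\le\frac12$, inequality \eqref{eq:AF} with $A=X^k$ gives $I(X^k;B_0^kZ)\le4\gamma k+2h(\gamma)$, whatever the value of $r$. For small $\eta$ and large $d$, both this bound and $\eta$ are at most $\epsilon$. By \eqref{eq:measbound}, the proof is complete. \hfill$\blacksquare$

\end{document}
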